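# Sharp Information Bounds for Frequency Estimation from Random Intersection Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Intersection Chains store one counter per item, and Lin and Gao estimate the frequency $\theta$ of a pattern from the smallest of its counters. For chains that run until they are empty, the asymptotic variance is $\theta(1-\theta)^2$. We determine how far this can be lowered without changing the chains. First we give an estimator that attains the local asymptotic minimax variance on every fixed data set. Then we prove that, if the counters of $n$ items are read, this variance is at least
$$\mu^2\Big/\sum_{j=1}^n\frac1{1-j\mu/n},\qquad \mu=\min(\theta,1-\theta).$$
When $\theta\ge1/2$, the bound is attained for every $n$ by a pattern of order $n$. For every fixed $\theta$ it is attained up to a factor $1+o(1)$ as $n\to\infty$. If only the $r$ counters of the pattern itself are read, the largest factor by which the variance can be reduced is $(\gamma(\theta)+o(1))r$ for fixed $\theta$, where $\gamma$ is given by a variational formula. The data sets that approach this limit turn a chain into a Bloom filter, and $\gamma(\theta)\sim(\log2)^2/\log(1/\theta)$ as $\theta\to0$.

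## 1. Introduction

Interactions of categorical features are often ranked by how frequently they occur in each class. On a large data set exact counting is expensive, so the frequencies are estimated from a small random summary. The variance of the estimator then decides how large the summary has to be.

Several such summaries have been studied. For example, Shah and Meinshausen (2014) find patterns with *Random Intersection Trees* and estimate their frequencies from a separate table of min-wise hashes. Lin and Gao (2021) use one structure for both tasks. Their *Random Intersection Chains* record how many random intersections each item survives. A pattern survives as long as its shortest-lived item, and they maximize the likelihood of this survival time. However, this is the likelihood of only one number per chain. The other counters are stored as well, and their analysis leaves open how much information these contain.

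A related question arises in cardinality estimation. A counter is essentially a min-wise hash of the set of observations that lack an item, so the smallest counter is a sketch of the union of these sets. It is known that merging sketches loses information. Cohen and Kaplan (2009) improve estimates by using the samples that a merge discards, and Ting (2016) and Ertl (2017) use likelihood methods on the unmerged sketches. Pettie and Wang (2021) study the Fisher information in the sketch of a single set. The usual setting of that work, sets in a much larger universe, corresponds to the limit $\theta\to1$. For other frequencies, an intersection that removes nothing is also informative, and the amount depends on the whole dependence structure of the items.

There are also lower bounds for arbitrary summaries of itemset frequencies (Liberty et al., 2016; Chierichetti et al., 2026). They bound the order of the number of bits needed on the hardest data set. They do not limit what can be extracted from chains on a favourable one.

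To our knowledge, no sharp limit of this kind was known for chains. Our contributions are the following: (1) we give an estimator that is asymptotically efficient on every fixed data set, and show that the estimator of Lin and Gao is inefficient even for independent items; (2) we prove an upper bound on the information in any $n$ counters, which is exact for all $n$ when $\theta\ge1/2$ and asymptotically exact for every fixed $\theta$; (3) for estimators that read only the $r$ counters of the pattern, we find the largest possible gain up to absolute constants for all $r$ and $\theta$, and its leading constant as $r\to\infty$. The main results are (2) and (3). The statements on exactness and on the gain concern chains that run until they are empty.

Section 2 fixes the notation, and Section 3 presents the efficient estimator. Section 4 gives the information bound, and Section 5 treats the counters of the pattern itself. Section 6 lists some numerical values and Section 7 concludes. All proofs are in the Appendix.

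## 2. Preliminaries

We fix one class of a data set with $p$ categorical features, and allow the observations to carry real weights. An item is an expression "$C_j=c_j$", so an observation is a set of $p$ items. Constant features are dropped, so every item has frequency less than 1. The frequency of a set $U$ of items is denoted by $p_U$. The pattern of interest is $s$, and we write
$$r=|s|,\qquad\theta=p_s\in(0,1),\qquad\bar\theta=1-\theta,\qquad\mu=\min(\theta,\bar\theta).$$
Logarithms are natural unless a base is shown.

The $d$-th node of a chain of length $D$ is the intersection of the first $d$ of a sequence of independent random observations. The first node is called the head. We allow $D=\infty$, which means that the chain runs until it is empty. There are $M$ independent chains, and the *counter* $k_{x,m}$ is the number of nodes of chain $m$ that contain the item $x$. With $k_{s,m}=\min_{x\in s}k_{x,m}$, the estimator of Lin and Gao is
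$$\hat p_s=\frac{\sum_mk_{s,m}}{\sum_m\big(k_{s,m}+\mathbf 1\{k_{s,m}<D\}\big)}.$$
They prove that $\sqrt M(\hat p_s-\theta)$ is asymptotically normal with mean zero and variance
$$V_0=\frac{\theta\bar\theta^2}{1-\theta^D}.$$

We consider estimators that read the counters of a fixed set $J\supseteq s$ of items. Taking $J=s$ uses the same counters as $\hat p_s$, and taking $J$ to be the set of all items uses the whole chains. Let $X$ be a random observation intersected with $J$, let $P$ be its law, and let $A$ be the event $\{s\subseteq X\}$. Reading the counters of $J$ is the same as observing the Markov chain
$$S_0=J,\qquad S_d=S_{d-1}\cap X_d,$$
where $X_1,X_2,\dots$ are independent copies of $X$.

Step $d$ is *active* if $d\le D$ and $S_{d-1}\neq\emptyset$. Let $G(U)$ be the expected number of active steps with $S_{d-1}=U$. Such a step reveals $X_d\cap U$. On the finite-dimensional space $L^2(P)$ define
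$$\Pi_Uf=\mathbb E[f(X)\mid X\cap U],\qquad \mathcal I=\sum_{U\ne\emptyset}G(U)\Pi_U .$$
Each $\Pi_U$ is an orthogonal projection, $\Pi_J$ is the identity, and $G(J)\ge1$. So $\mathcal I$ is positive definite, and we can put
$$V_J=\big\langle \mathbf 1_A-\theta,\ \mathcal I^{-1}(\mathbf 1_A-\theta)\big\rangle .$$

## 3. An Efficient Estimator

In this section we show that $V_J$ is the best variance available from the counters of $J$. Each step of a chain is an incomplete observation, and we follow the usual approach to efficient estimation with missing data (Robins et al., 1994; Berrett, 2024). Algorithm 1 writes $\mathbf 1_A$ as a sum of functions, one for each visited state, and estimates the mean of each function from the steps taken at that state.

> **Algorithm 1.** Estimate the frequency from all counters in $J$
>
> **Input:** the nodes $S_{d,m}$ of $M$ chains, restricted to $J$.
>
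> 1. Let $\hat P$ be the empirical law of the heads, and let $\hat\Pi_U$ be the projections under $\hat P$.
> 2. Let $\hat G(U)$ be the total number of active steps from $U$, divided by $M$.
> 3. Solve $\sum_U\hat G(U)\hat\Pi_U\hat f=\mathbf 1_A$ in $L^2(\hat P)$.
> 4. Put $\hat\varphi(U,U')=\mathbb E_{\hat P}[\hat f\mid X\cap U=U']$, or $0$ if the condition has probability zero.
> 5. Return $\tilde p_s=\frac1M\sum_m\sum_{d\text{ active}}\hat\varphi(S_{d-1,m},S_{d,m})$.

The equation in Line 3 has a unique solution because $\hat G(J)\ge1$.

**Theorem 1.** *Fix $P$ and $D\le\infty$.*

*(i) As $M\to\infty$, $\sqrt M(\tilde p_s-\theta)$ converges in distribution to $N(0,V_J)$.*

*(ii) For every sequence of estimators $T_M$ based on the counters of $J$, and every $\delta>0$,*
$$\liminf_{M\to\infty}\ \sup_{P'}\ M\,\mathbb E_{P'}\big(T_M-P'(A)\big)^2\ge V_J,$$
*where $P'$ ranges over the laws with the same support as $P$ and within total variation distance $\delta$ of it.*

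The next result compares $V_J$ with $V_0$.

**Proposition 2.** *(i) We always have $V_J\le V_0$. Equality holds if all items of $J$ occur in the same observations.*

*(ii) $V_J$ is an upper semicontinuous function of $P$.*

*(iii) If $D=\infty$ and the items of $s$ are independent, then*
$$V_s=\theta\Big(1-\prod_{x\in s}\big(1-(1-p_x)^2\big)\Big).$$

By (i), some data sets allow no improvement. By (iii), the improvement can be large on very simple data. For $r$ independent items of frequency $\theta^{1/r}$ we get $V_s\sim\theta\log^2(1/\theta)/r$, while $V_0$ does not depend on $r$. By (ii), the small variances in the examples below persist if the impossible combinations of feature values are given sufficiently small positive probabilities.

## 4. The Information Bound

We now ask how small $V_J$ can be. Define
$$H_n=\frac1{\mu^2}\sum_{j=1}^n\frac1{1-j\mu/n}.$$
In the *one-miss data set*, an observation contains all of $s$ with probability $\theta$. Otherwise it lacks exactly one item of $s$, chosen uniformly.

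**Theorem 3.** *(i) For every data set, every $D\le\infty$ and every set $J\supseteq s$ of $n$ items,*
$$V_J\ge\frac1{H_n}.$$
*If $J$ is the set of all items of $p$ features, whatever their cardinalities, then also $V_J\ge1/\big(H_p+1/(\theta\bar\theta)\big)$.*

*(ii) If $D=\infty$ and $\theta\ge1/2$, then the one-miss data set has $V_s=1/H_r$ for every $r\geq1$.*

*(iii) Let $D=\infty$, $\theta\in(0,1)$ and $1\le r<p$. There is a data set with $p$ binary features, and a pattern of order $r$ and frequency $\theta$, such that $V_J\le1/H_{p-r}$. This holds both when $J$ consists of the $p$ items "$C_j=1$" and when $J$ is the set of all items.*

For fixed $r$ and $\theta$, the least variance that whole chains can give is therefore
$$(1+o(1))\,\frac{\mu^3}{p\,\log\frac1{1-\mu}},\qquad p\to\infty .$$
The lower bound for whole chains also covers rules that stop a chain once its tail is small, because a stopped chain is a function of the unstopped one.

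The proof of (i) is an induction on the number of surviving items. A step is most informative when it is likely to remove an item on one of the events $A$, $A^c$ and unlikely to do so on the other. But once an observation has removed items, further copies of it remove nothing, so this contrast decays. A data set can slow the decay by removing several items at a time, at the price of running out of items sooner. We show that this never raises the total above $H_n$.

Theorem 1 is asymptotic in $M$. On the one-miss data set, a variance of the optimal order can be reached with any $M\ge3$, by an estimator that takes $O(rM)$ operations. It combines the estimator of Haldane (1945) for single items with a correction computed from the heads.

**Proposition 4.** *Let $D=\infty$ and $M\ge3$. The estimator*
$$\check p_s=1-\sum_{x\in s}\frac{M-1}{M-1+\sum_mk_{x,m}}+\frac1M\sum_{m}\max\big(|s\setminus S_{1,m}|-1,\,0\big)$$
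*is unbiased on every data set. On the one-miss data set its variance is at most $\bar\theta^2/(r(M-2))$. For $\theta\ge1/2$ this is at most $2/((M-2)H_r)$.*

## 5. The Counters of the Pattern Itself

In this section $J=s$ and $D=\infty$. We study the largest gain
$$\Gamma_r(\theta)=\sup\frac{V_0}{V_s},$$
where the supremum is over all data sets and all patterns of order $r$ and frequency $\theta$. It is the largest asymptotic factor by which the number of chains can be reduced, at equal accuracy, when the $r$ counters are used in place of their minimum.

For $\theta<1/2$, the example in Theorem 3(iii) relies on items that are absent only when $s$ is present. No item of $s$ behaves in this way, so the answer is different here. Put
$$\psi(F)=\frac{\theta(1-F)}{\theta+\bar\theta F},\qquad
\gamma(\theta)=\sup\int_0^\infty\psi\Big(\prod_{i=1}^B\big(1-e^{-\tau/y_i}\big)\Big)d\tau,$$
where the supremum is over integers $B\ge1$ and positive $y_1,\dots,y_B$ with sum 1.

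**Theorem 5.** *(i) For $\theta\ge1/2$ and every $r$,*
$$\Gamma_r(\theta)=\sum_{j=1}^r\frac{\theta}{1-j\bar\theta/r}.$$

*(ii) For all $r$ and $\theta$, $\Gamma_r(\theta)$ lies between two absolute positive multiples of $1+r/\log(e/\theta)$.*

*(iii) For every fixed $\theta\in(0,1)$, $\Gamma_r(\theta)/r\to\gamma(\theta)$ as $r\to\infty$.*

*(iv) As $\theta\to0$, $\gamma(\theta)\sim(\log2)^2/\log(1/\theta)$.*

The lower bounds come from *block data sets*. We split $s$ into $B$ nonempty blocks. An observation contains all of $s$ with probability $\theta$. Otherwise it lacks one item in each block, chosen uniformly and independently. The items lost by a chain are then the bits set in a partitioned Bloom filter (Bloom, 1970). While the false positive rate of this filter is well below $\theta$, a step that removes nothing almost certainly used an observation containing $s$. So the chain continues to count occurrences of $s$ long after it has lost $s$. Part (iii) says that no other dependence structure does better to first order.

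## 6. Numerical Values

Table 1 evaluates Proposition 2(iii) and Theorem 5(i) for short patterns. The entries come from the formulas, not from simulation. Independent items of frequency $0.9$ already give most of the largest possible gain.

**Table 1.** The gain $V_0/V_s$ for a pattern of order $r$ and frequency $\theta=0.9^r$.

| $r$ | $\theta$ | Independent items of frequency 0.9 | Maximum over all data sets |
|---|---|---|---|
| 2 | 0.810 | 1.81 | 1.90 |
| 3 | 0.729 | 2.47 | 2.69 |
| 4 | 0.656 | 3.00 | 3.39 |
| 5 | 0.590 | 3.42 | 4.01 |

## 7. Conclusion

For a fixed frequency and chains that run until they are empty, the variance obtained by Lin and Gao can be reduced on suitable data by a factor proportional to the number of counters read. It cannot be reduced by more. Theorems 3 and 5 give the constants of proportionality.

Large gains need long-lived items. The operator $\mathcal I$ has norm at most the expected number of active steps, which is $O(\log n)$ if all item frequencies are bounded away from 1. Another limitation is that we have not bounded the number of chains that Algorithm 1 needs to approach its limiting variance. We also leave open the exact value of $\Gamma_r(\theta)$ for finite $r$ and $\theta<1/2$, and whether blocks of equal size always attain $\gamma(\theta)$.

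## Appendix A.

Throughout, let $g=\mathcal I^{-1}(\mathbf 1_A-\theta)$ and $f=\mathcal I^{-1}\mathbf 1_A$. The constants are eigenvectors of the self-adjoint operator $\mathcal I$. Hence $g$ has mean zero, $f-g$ is constant, and
$$V_J=\langle g,\mathcal Ig\rangle=\sum_UG(U)\operatorname{Var}(\Pi_Uf).\tag{1}$$
The number of active steps has a geometric tail. So if each $\varphi_U$ is a function of $X\cap U$ with mean zero, orthogonality of martingale differences shows that $\sum_{d\text{ active}}\varphi_{S_{d-1}}(X_d)$ has mean zero and variance
$$\sum_UG(U)\,\mathbb E\varphi_U^2.\tag{2}$$

**Proof of Theorem 1.** (i) With probability tending to one, $\hat P$ and $P$ have the same support, and we work on this event. By the law of large numbers and continuity, $\hat\varphi(U,U')$ converges in probability to $\varphi(U,U')=\mathbb E[f\mid X\cap U=U']$ for each possible transition. Taking the expectation under $P$ of the equation in Line 3 gives
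$$\theta=\sum_{U,U'}\hat G(U)P(X\cap U=U')\hat\varphi(U,U').$$
Let $\hat G(U,U')$ be the number of active steps from $U$ to $U'$, divided by $M$. Then
$$\tilde p_s-\theta=\sum_{U,U'}\hat\varphi(U,U')\big[\hat G(U,U')-\hat G(U)P(X\cap U=U')\big].$$
The vector of brackets is an average of $M$ independent, identically distributed vectors with mean zero and finite variance. By the central limit theorem and Slutsky's lemma, we may replace $\hat\varphi$ by $\varphi$, and the limit is normal. Its variance is $V_J$ by (2) and (1).

(ii) For small $|u|$ let $P_u=(1+ug/V_J)P$. This law has the same support as $P$, and $P_u(A)=\theta+u$. At $u=0$ the score of a step from $U$ is $\Pi_Ug/V_J$. By (2), one chain has Fisher information $1/V_J$ at $u=0$, and this information is continuous in $u$.

We use the van Trees inequality (Gill and Levit, 1995) with the squared cosine prior on $[-\eta,\eta]$. If one chain has information at most $I_\eta$ throughout this interval, then every estimator of $u$ has mean squared error at least $1/(MI_\eta+\pi^2/\eta^2)$ somewhere in it. Let $M\to\infty$ and then $\eta\to0$. ∎

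**Proof of Proposition 2.** Suppose that $\mathbf 1_A=\sum_{U:G(U)>0}\varphi_U$ almost surely, where $\varphi_U$ is a function of $X\cap U$. Then $V_J=\sum_U\operatorname{Cov}(\Pi_Ug,\varphi_U)$. The Cauchy–Schwarz inequality and (1) give
$$V_J\le\sum_U\frac{\operatorname{Var}\varphi_U}{G(U)},\tag{3}$$
with equality for $\varphi_U=G(U)\Pi_Uf$.

(i) Let $G_s=\sum_{U\supseteq s}G(U)=(1-\theta^D)/\bar\theta$. Take $\varphi_U=\mathbf 1_AG(U)/G_s$ for $U\supseteq s$, and $\varphi_U=0$ otherwise. Then (3) reads $V_J\le\theta\bar\theta/G_s=V_0$. If all items occur together, $\mathcal I$ is $G_s$ times the identity, and equality holds.

(ii) Take the optimal $\varphi_U$ for $P$, extended by zero to the impossible values of $X\cap U$. Redefine $\varphi_J$ outside the support of $P$ so that the sum equals $\mathbf 1_A$ everywhere. With these functions fixed, (3) holds for all laws near $P$. Its right side is continuous in the law, and equality holds at $P$.

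(iii) For nonempty $t\subseteq s$ let $\chi_t=\prod_{x\in t}(\mathbf 1\{x\in X\}-p_x)$. These functions are orthogonal. We have $\Pi_U\chi_t=\chi_t$ if $t\subseteq U$, and $\Pi_U\chi_t=0$ otherwise. Hence $\mathcal I\chi_t=\chi_t/(1-p_t)$. Since $\mathbf 1_A-\theta=\sum_{t\neq\emptyset}(\theta/p_t)\chi_t$,
$$V_s=\theta^2\sum_{t\subseteq s}(1-p_t)\prod_{x\in t}\frac{1-p_x}{p_x}=\theta-\theta^2\prod_{x\in s}(2-p_x).$$
This is the stated formula, because $\theta=\prod_xp_x$ and $p_x(2-p_x)=1-(1-p_x)^2$. ∎

The proof of Theorem 3 needs three lemmas. Define
$$h=\frac{\mathbf 1_A-\theta}{\theta\bar\theta},\qquad I=\langle h,\mathcal Ih\rangle=\sum_UG(U)\,\mathbb E(\Pi_Uh)^2 .$$
This is the Fisher information of one chain about $\theta$ when the laws of $X$ given $A$ and given $A^c$ are known.

**Lemma 6.** *We have $V_J\ge1/I$. Equality holds if a group of permutations of $J$ preserves $P$ and $A$, and acts transitively on the part of the support in $A$ and on the part in $A^c$.*

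**Proof.** Since $\langle h,\mathcal Ig\rangle=1$, the Cauchy–Schwarz inequality gives $1\le IV_J$. In the symmetric case $\mathcal I$ commutes with the group, so $g$ is constant on $A$ and on $A^c$. It has mean zero, so it is a multiple of $h$, and equality holds. ∎

For nonempty $U$, let $\kappa=1-p_U>0$ be the probability that a step leaves $U$. When $D=\infty$, a visit to $U$ lasts $1/\kappa$ steps on average and contributes
$$\iota(U)=\mathbb E(\Pi_Uh)^2/\kappa$$
to $I$. Name the events $A,A^c$ as $E_1,E_2$ in such a way that
$$a=P(U\not\subseteq X\mid E_1)\ \ge\ b=P(U\not\subseteq X\mid E_2).$$
Put $\alpha=P(E_1)\in\{\mu,1-\mu\}$. Then $\kappa=\alpha(a-b)+b$, and we set $\lambda=\alpha(a-b)/\kappa\in[0,1]$.

**Lemma 7.** *We have*
$$\mu^2\iota(U)\le\frac{\lambda}{1-\mu a}+1-\lambda .$$
*If $b=0$, then $\iota(U)=1/(\alpha^2p_U)$.*

**Proof.** Up to a common sign, $h$ equals $1/\alpha$ on $E_1$ and $-1/(1-\alpha)$ on $E_2$. We compute $\Pi_Uh$ on $\{U\subseteq X\}$ and apply Jensen's inequality on the complement. This gives
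$$\mathbb E(\Pi_Uh)^2\le\frac{(a-b)^2}{1-\kappa}+\frac a\alpha+\frac b{1-\alpha},$$
where the first term is omitted if $\kappa=1$. If $b=0$, then $h$ is constant on the complement, so equality holds and the second claim follows.

In general $(a-b)(1-\alpha a)\le a(1-\kappa)$, since the difference of the two sides is $b(1-a)$. So the first term is at most $a(a-b)/(1-\alpha a)$, and
$$\iota(U)\le\frac1\kappa\Big[\frac{a-b}{\alpha(1-\alpha a)}+\frac b{\alpha(1-\alpha)}\Big]=\frac{\lambda}{\alpha^2(1-\alpha a)}+\frac{1-\lambda}{\alpha(1-\alpha)}.$$
Finally, $\alpha(1-\alpha)\ge\mu^2$ and $\alpha^2(1-\alpha a)\ge\mu^2(1-\mu a)$. For $\alpha=1-\mu$, the difference in the last inequality is $(\alpha-\mu)(1-a(1-\alpha\mu))\ge0$. ∎

For $z\in[0,1]$ define $w_{-1}=w_0=0$ and
$$w_j(z)=\sum_{l=1}^j\frac1{1-\mu zl/j}.$$
Each $w_j$ is nondecreasing and convex, and $H_n=w_n(1)/\mu^2$.

**Lemma 8.** *Let $j\ge1$ and $a\in[0,1]$. Let $\omega_1,\dots,\omega_j\ge0$ have sum $\sigma\le1$. Then*
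$$1+w_{j-1}(a)\le w_j(a),\tag{4}$$
$$\frac1{1-\mu a}+\sum_{x=1}^j\omega_x\,w_{j-1}\big(a(1-\omega_x)\big)+(1-\sigma)w_{j-2}(a)\le w_j(a).\tag{5}$$

**Proof.** Both claims are clear for $j=1$, so let $j\ge2$. Since $l/(j-1)\le(l+1)/j$, term $l$ of $w_{j-1}$ is at most term $l+1$ of $w_j$. The first term of $w_j$ is at least 1. This proves (4).

For (5), put $c=\mu a\le1/2$ and $c_l=cl/(j-1)$. The function
$$R(\omega)=\omega\,w_{j-1}(a(1-\omega))=\sum_{l=1}^{j-1}\frac{\omega}{1-c_l+c_l\omega}$$
is concave on $[0,1]$. Its tangent at $1/j$ gives
$$\sum_xR(\omega_x)\le jR(1/j)-(1-\sigma)R'(1/j).$$
Here $jR(1/j)=w_j(a)-1/(1-c)$. So it suffices to show that
$$w_{j-2}(a)\le R'(1/j)=\sum_{l=1}^{j-1}\frac{1-cl/(j-1)}{(1-cl/j)^2}.$$
This is clear for $j=2$. For $j\ge3$, expanding in powers of $c$ gives $w_{j-2}(a)-R'(1/j)=\sum_{i\ge0}d_ic^i$, where
$$d_i=\sum_{l=1}^{j-2}\Big(\frac l{j-2}\Big)^i-\Big(1-\frac i{j-1}\Big)e_i,\qquad e_i=\sum_{l=1}^{j-1}\Big(\frac lj\Big)^i .$$
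Direct summation yields
$$d_0=-1,\qquad d_1=\frac12,\qquad d_2=1+\frac16\Big(\frac1{j-2}-\frac3j\Big)\le1.$$
For $i\ge3$, the first sum in $d_i$ is at most $e_i+1$, because $l/(j-2)\le(l+2)/j$. Also, $l/j$ is the mean of the $l$-th smallest of $j-1$ independent uniform variables on $[0,1]$, so Jensen's inequality gives $e_i\le(j-1)/(i+1)$. Hence $d_i\le1+i/(i+1)\le2$. As $c\le1/2$,
$$\sum_id_ic^i\le-1+\frac c2+c^2+\frac{2c^3}{1-c}\le-1+\frac14+\frac14+\frac12=0.$$
∎

**Proof of Theorem 3.** (i) By Lemma 6 it suffices to bound $I$. Since $I$ is nondecreasing in $D$, we take $D=\infty$.

Let $T(U)$ be the expected sum of $\iota$ over the distinct nonempty states of a chain started at $U$. Thus $I=T(J)$, $T(\emptyset)=0$, and $T(U)=\iota(U)+\mathbb E\,T(U')$, where $U'$ is the first state different from $U$. Define
$$z(U)=\max\big\{P(U\not\subseteq X\mid A),\ P(U\not\subseteq X\mid A^c)\big\},$$
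which cannot increase when $U$ shrinks. We prove by induction on $j=|U|$ that
$$\mu^2T(U)\le w_j(z(U)).\tag{6}$$

The case $j=0$ is trivial. For $j\ge1$ use the notation of Lemma 7, so that $z(U)=a>0$. Put
$$\beta=b/a,\qquad\omega_x=P(U\setminus X=\{x\}\mid E_1)/a\quad(x\in U),\qquad\sigma=\sum_x\omega_x\le1 .$$
The step from $U$ to $U'$ is of one of three kinds.

- With probability $(\alpha a/\kappa)\omega_x$, the observation lies in $E_1$ and removes only $x$. Then
$$z(U')\le\max\{a(1-\omega_x),b\}\le(1-\beta)a(1-\omega_x)+\beta a.$$
By induction and convexity, $\mu^2T(U')\le(1-\beta)w_{j-1}(a(1-\omega_x))+\beta w_{j-1}(a)$.
- With probability $(\alpha a/\kappa)(1-\sigma)$, it lies in $E_1$ and removes at least two items. By induction and (4), $\mu^2T(U')\le w_{j-2}(a)\le(1-\beta)w_{j-2}(a)+\beta w_{j-1}(a)$.
- Otherwise it lies in $E_2$, and $\mu^2T(U')\le w_{j-1}(a)$.

Since $(\alpha a/\kappa)(1-\beta)=\lambda$, we obtain
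$$\mu^2\,\mathbb E\,T(U')\le\lambda\Big[\sum_x\omega_xw_{j-1}(a(1-\omega_x))+(1-\sigma)w_{j-2}(a)\Big]+(1-\lambda)w_{j-1}(a).$$
Now add the bound of Lemma 7. The coefficient of $\lambda$ is at most $w_j(a)$ by (5), and the coefficient of $1-\lambda$ is at most $w_j(a)$ by (4). This proves (6), and so $I\le H_n$.

If $J$ is the set of all items, the first step contributes $\mathbb Eh^2=1/(\theta\bar\theta)$ and leaves $p$ items. Applying (6) to the head gives $I\le1/(\theta\bar\theta)+H_p$.

(ii) Lemma 6 holds with equality. In every state $b=0$ and $\alpha=\bar\theta=\mu$. The chain visits exactly one state of each size $j=1,\dots,r$, and this state has frequency $1-j\mu/r$. Lemma 7 gives $I=H_r$.

(iii) Let $C_1,\dots,C_r$ all equal 1 with probability $\theta$, and all equal 0 otherwise. Let $s$ be the pattern "$C_1=1,\dots,C_r=1$". Let $E$ be one of $A,A^c$ with probability $\mu$. On $E$, one uniformly chosen feature among the other $p-r$ is 0 and the rest of them are 1. Outside $E$ they are all 1.

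Permuting these $p-r$ features shows that Lemma 6 holds with equality for both choices of $J$. Let $J_0$ consist of the items "$C_j=1$" with $j>r$. By Jensen's inequality, $\mathbb E(\Pi_Uh)^2\ge\mathbb E(\Pi_{U\cap J_0}h)^2$. Hence $I\ge T(J_0)$, and $T(J_0)=H_{p-r}$ by the computation in (ii). ∎

**Proof of Proposition 4.** Let $q_x=1-p_x$. The variable $N_x=M+\sum_mk_{x,m}$ is the number of trials needed to see $x$ absent $M$ times. Shifting the index in the negative binomial law gives
$$\mathbb E\frac{M-1}{N_x-1}=q_x,\qquad\mathbb E\frac{(M-1)(M-2)}{(N_x-1)(N_x-2)}=q_x^2 .$$
So $\hat q_x=(M-1)/(N_x-1)$ is unbiased, and $\mathbb E\hat q_x^2\le q_x^2(M-1)/(M-2)$. With $Z=s\setminus X$, it follows that
$$\mathbb E\check p_s=1-\mathbb E|Z|+\mathbb E\max(|Z|-1,0)=\theta.$$

On the one-miss data set the correction from the heads vanishes. For $x\ne y$ and $i\le l$,
$$\mathbb P(k_{x,m}\ge i,\ k_{y,m}\ge l)=(1-q_x-q_y)^ip_y^{\,l-i}\le p_x^ip_y^l,$$
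and likewise for $i\geq l$. So the two counters are negatively quadrant dependent. This property passes to sums of independent pairs, and it implies that decreasing functions of the two sums have nonpositive covariance (Lehmann, 1966). Therefore
$$\operatorname{Var}\check p_s\le\sum_{x\in s}\frac{q_x^2}{M-2}=\frac{\bar\theta^2}{r(M-2)}.$$
The last claim follows from $H_r\le2r/\mu^2$. ∎

**Proof of Theorem 5.** Part (i) follows from Theorem 3(i) and (ii), since $V_0=\theta\bar\theta^2$.

For the other parts, note that an observation in $A$ removes no item of $s$. So $b=0$ and $\alpha=\bar\theta$ in every state, and Lemmas 6 and 7 give
$$\frac{V_0}{V_s}\le W:=\mathbb E\sum_{U}\frac\theta{p_U},\tag{7}$$
where the sum is over the distinct nonempty states visited. There are at most $r$ of them. Block data sets are symmetric under permutations within blocks, so they give equality in (7).

(ii) Clearly $W\le r$, which suffices for $\theta>1/4$. Let $\theta\le1/4$. The states with $p_U>\sqrt\theta$ contribute at most $r\sqrt\theta$. Since $\mathbb P(S_d=U)\le p_U^d$, the expected number of the other states is at most
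$$\sum_{d\ge0}\min(1,2^r\theta^{d/2})\le\frac{2r}{\log_2(1/\theta)}+3 .$$
This proves the upper bound.

For the lower bound let $B=\lceil\log_2(1/\theta)\rceil$. We know that $\Gamma_r\ge1$, so we may assume $r\ge B$. Take $B$ blocks, each of size at least $l=\lfloor r/B\rfloor$. In each of the first $\lfloor l/2\rfloor+1$ states, at most half of every block has been lost. These states have $p_U\le\theta+2^{-B}\le2\theta$. Hence $W\ge(l+1)/4\ge r/(4B)$.

(iii) Let $Q$ be the law of $Z=s\setminus X$ given $A^c$. Let independent copies of $Z$ arrive at the times of a Poisson process of rate 1. Write $L_\tau$ for their union up to time $\tau$, and put $\Phi_\tau=Q(Z\subseteq L_\tau)$. The sequence of distinct values of $U=s\setminus L_\tau$ has the same law as that of the chain. The state $U$ has frequency $\theta+\bar\theta\Phi_\tau$ and is left at rate $1-\Phi_\tau$. Therefore
$$W=\int_0^\infty\mathbb E\,\psi(\Phi_\tau)\,d\tau,\qquad\int_0^\infty\mathbb E(1-\Phi_\tau)\,d\tau\le r.\tag{8}$$
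On $[0,1]$ the function $\psi$ is decreasing and convex, and
$$\theta(1-F)\le\psi(F)\le1-F,\qquad|\psi'(F)|=\frac\theta{(\theta+\bar\theta F)^2}\le\min\Big\{\frac1\theta,\ \theta+\frac{1-F}\theta\Big\}.$$
The last bound uses the convexity of $|\psi'|$. Taking $B=1$ shows that $\gamma\ge\theta$.

*Lower bound.* Fix $y_1,\dots,y_B$ and take blocks of sizes $r_i=y_ir+O(1)$ with sum $r$. By inclusion and exclusion,
$$\mathbb E\Phi_{r\tau}=\sum_{K\subseteq\{1,\dots,B\}}(-1)^{|K|}\exp\Big\{-r\tau\Big(1-\prod_{i\in K}\big(1-1/r_i\big)\Big)\Big\}\longrightarrow\prod_i(1-e^{-\tau/y_i}).$$
Jensen's inequality and Fatou's lemma, applied to (8), give $\liminf\Gamma_r/r\ge\gamma$.

*Upper bound.* Let $Q$ be arbitrary, put $\rho_x=Q(x\in Z)>0$, and fix $\varepsilon\in(0,1)$. We first remove the items with extreme rates. Call $x$ slow if $\rho_x<\varepsilon/r$ and fast if $\rho_x>1/(\varepsilon^2r)$. Let $N$ be the set of the remaining items, and put $\Phi^N_\tau=Q(Z\cap N\subseteq L_\tau)$.

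Let $Y_\tau$ and $Y'_\tau$ be the sums of $\rho_x$ over the slow and the fast items outside $L_\tau$, respectively. Then $0\le\Phi_\tau^N-\Phi_\tau\le Y_\tau+Y'_\tau$ and $Y_\tau\le\varepsilon$. By convexity and the bounds on $|\psi'|$,
$$\psi(\Phi_\tau)\le\psi(\Phi^N_\tau)+\theta Y_\tau+\frac\varepsilon\theta(1-\Phi_\tau)+\frac1\theta Y'_\tau .$$
We use this for $\tau\ge\varepsilon r$, and $\psi\le1$ for smaller $\tau$. Put $\tau_1=r/\varepsilon^2$. Since $\mathbb P(x\notin L_\tau)=e^{-\rho_x\tau}$ and $e^{-1/\varepsilon}\le\varepsilon$, we have
$$\int_0^\infty\mathbb EY_\tau\,d\tau\le r-|N|,\qquad\int_{\varepsilon r}^\infty\mathbb EY'_\tau\,d\tau\le\varepsilon r,\qquad\int_{\tau_1}^\infty\mathbb E(1-\Phi^N_\tau)\,d\tau\le\varepsilon r .$$
Together with (8), these bounds give
$$W\le\int_0^{\tau_1}\mathbb E\,\psi(\Phi^N_\tau)\,d\tau+\theta(r-|N|)+\frac{4\varepsilon r}\theta.\tag{9}$$

Next we remove the large arrivals. Let $Z^*=Z\cap N$ if $|Z\cap N|\le\varepsilon^{-5}$, and $Z^*=\emptyset$ otherwise. Since $\mathbb E|Z\cap N|\le\varepsilon^{-2}$, the second case has probability at most $\varepsilon^3$. Let $L^*_\tau$ be the union of the truncated arrivals, and put $\Phi^*_\tau=Q(Z^*\subseteq L^*_\tau)$. Then $\Phi^*_\tau\le\Phi^N_\tau+\varepsilon^3$.

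One additional arrival adds at most $\varepsilon^{-5}$ items of $N$, so it changes $\Phi^*_\tau$ by at most $\varepsilon^{-7}/r$. By the Poincaré inequality for Poisson processes (Last and Penrose, 2017, Chapter 18), a functional that changes by at most $\Delta$ when a point is added has variance at most $\Delta^2$ times the expected number of points. Thus $\operatorname{Var}\Phi^*_\tau\le\varepsilon^{-16}/r$ for $\tau\le\tau_1$, and
$$\mathbb E\,\psi(\Phi^N_\tau)\le\psi(\mathbb E\Phi^*_\tau)+\frac{\varepsilon^3+\varepsilon^{-8}r^{-1/2}}\theta.\tag{10}$$

The last step combines a correlation inequality with Jensen's inequality, as in lower bounds for group testing (Aldridge, 2019). Put $\rho^*_x=Q(x\in Z^*)$. The events $\{x\in L^*_\tau\}$ are increasing in the independent numbers of arrivals of each set. So the probability that several of them hold is at least the product of their probabilities (Harris, 1960). Since $\psi$ is decreasing and convex,
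$$\psi(\mathbb E\Phi^*_\tau)\le\mathbb E_{Z^*}\,\psi\Big(\prod_{x\in Z^*}\big(1-e^{-\rho^*_x\tau}\big)\Big).$$
Rescaling time in the definition of $\gamma$, and using $\psi(1)=0$ when $Z^*$ is empty, we obtain
$$\int_0^\infty\psi(\mathbb E\Phi^*_\tau)\,d\tau\le\gamma\,\mathbb E_{Z^*}\sum_{x\in Z^*}\frac1{\rho^*_x}\le\gamma|N|.\tag{11}$$
By (9), (10), (11) and $\theta\le\gamma$,
$$W\le\gamma r+\frac{5\varepsilon r+\varepsilon^{-10}\sqrt r}{\theta}$$
for every $Q$. Let $r\to\infty$ and then $\varepsilon\to0$.

(iv) We use the inequality $\log v\,\log(1-v)\le(\log2)^2$ for $v\in(0,1)$. To check it, note that the derivative of the left side has the sign of $(1-v)\log(1-v)-v\log v$. This function is concave on $[0,1/2]$ and vanishes at both ends. So the left side increases up to $v=1/2$, and it is symmetric about that point.

Let $F(\tau)=\prod_i(1-e^{-\tau/y_i})$ with $\sum_iy_i=1$. Taking $v=e^{-\tau/y_i}$ and summing over $i$ gives $F(\tau)\ge\exp\{-(\log2)^2/\tau\}$. Also $\int_0^\infty(1-F)\,d\tau\le\sum_iy_i=1$. Put $\ell=\log(1/\theta)$ and $\tau_0=(\log2)^2/(\ell-2\log\ell)$. For $\tau\ge\tau_0$ we have $F\ge\theta\ell^2$, and hence $\psi(F)\le\theta(1-F)/F\le(1-F)/\ell^2$. Therefore
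$$\gamma\le\tau_0+\ell^{-2}=(1+o(1))(\log2)^2/\ell.$$

Conversely, take $B=\lceil\log_2(\ell/\theta)\rceil$ and $y_i=1/B$. For $\tau\le(\log2)/B$ we have $F\le2^{-B}\le\theta/\ell$, so $\psi(F)=1-o(1)$. Hence
$$\gamma\ge(1-o(1))(\log2)/B=(1-o(1))(\log2)^2/\ell.$$
∎

## References

M. Aldridge. Individual testing is optimal for nonadaptive group testing in the linear regime. *IEEE Transactions on Information Theory*, 65, 2019.

T. B. Berrett. Efficient estimation with incomplete data via generalised ANOVA decompositions. Preprint, 2024.

B. H. Bloom. Space/time trade-offs in hash coding with allowable errors. *Communications of the ACM*, 13, 1970.

F. Chierichetti, M. Giacchini, R. Kumar, A. Panconesi, E. Tani, and A. Tomkins. Sketching intersection profiles: A simple proof and three applications. arXiv:2606.13182, 2026.

E. Cohen and H. Kaplan. Leveraging discarded samples for tighter estimation of multiple-set aggregates. In *SIGMETRICS*, 2009.

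O. Ertl. New cardinality estimation algorithms for HyperLogLog sketches. arXiv:1702.01284, 2017.

R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.

J. B. S. Haldane. On a method of estimating frequencies. *Biometrika*, 33, 1945.

T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56, 1960.

G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

E. L. Lehmann. Some concepts of dependence. *Annals of Mathematical Statistics*, 37, 1966.

E. Liberty, M. Mitzenmacher, J. Thaler, and J. Ullman. Space lower bounds for itemset frequency sketches. In *PODS*, 2016.

Q. Lin and C. Gao. Random intersection chains. arXiv:2104.04714, 2021.

S. Pettie and D. Wang. Information theoretic limits of cardinality estimation: Fisher meets Shannon. In *STOC*, 2021.

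J. M. Robins, A. Rotnitzky, and L. P. Zhao. Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association*, 89, 1994.

R. D. Shah and N. Meinshausen. Random intersection trees. *Journal of Machine Learning Research*, 15, 2014.

D. Ting. Towards optimal cardinality estimation of unions and intersections with sketches. In *KDD*, 2016.
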